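\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\MC}{\mathcal{MC}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Explicitly Solvable Portfolio Problems with Markov Switching and Leverage: A Classification of One-Factor Models}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\
We study power utility from terminal wealth in a market driven by an observable irreducible Markov chain and one diffusion factor, which has constant non-zero correlation with the asset. The interest rate depends only on the regime. The factor dynamics and the market price of risk are arbitrary smooth functions on a common interval, subject to non-degeneracy, non-explosion and finiteness conditions. We call the problem explicitly solvable if it reduces to finitely many ODEs, with one reduction serving for all small piecewise constant changes of the switching intensities. We prove that this happens if and only if advance knowledge of the regimes is worthless to the investor, and we list all models with this property. Apart from two degenerate cases there are exactly three families, of Heston, linear and Bessel type. If the market price of risk varies in size with the factor, and the regimes differ in the factor dynamics or the market price of risk, then solvability for three risk aversions forces the separable Markov modulated Heston model of Escobar, Neykova and Zagst. Two risk aversions do not suffice.

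\section{Introduction}

This paper determines the one-factor markets with Markov switching and leverage in which the problem of a power utility investor reduces to ordinary differential equations.

Since Merton \cite{Merton}, much of the theory of dynamic portfolio choice has been built on a few solvable models. Among them are the Gaussian model of \cite{KO}, the Heston model treated in \cite{Kraft} and the quadratic class of \cite{Liu}. For one factor and constant correlation, the power transformation of \cite{Zar} makes the Hamilton--Jacobi--Bellman (HJB) equation linear. If the factor is replaced by a Markov chain, the problem becomes a linear system of ODEs, see \cite{BR}.

Escobar, Neykova and Zagst \cite{ENZ} combine an affine factor with a Markov chain; see \cite{NEZ} for several factors. They solve the problem along each path of the chain and average the results. A related conditioning argument appears in \cite{KMK}. Without leverage, that is, without correlation between asset and factor, their method needs no restriction on which parameters switch. With leverage it covers a separable class, whose main example is a Heston model with a switching mean reversion level. The remaining models are left unsolved in \cite[Section 4.3]{ENZ}. The same separability is imposed in the theory of Markov modulated affine processes \cite{vB,KF} and in the recent catalogue of pricing models \cite{Cotton}. For bounded coefficients, \cite{HSX} solves a general switching problem in terms of a system of backward SDEs. None of these works decides whether further explicit solutions exist under leverage, either by another ansatz or outside the affine class.

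We answer this question for the market of \cite{ENZ}, with the affine specification replaced by the regularity conditions (A1)--(A3) of Section~\ref{SecMod}. The correlation is constant and non-zero, the chain is irreducible, and the interest rate depends only on the regime. There are four results.
\begin{enumerate}
\item The problem has a finite-dimensional realization, meaning one ODE reduction valid for all small piecewise constant changes of the intensities, if and only if the averaging formula of \cite{ENZ} is exact at a single initial state. Equivalently, knowing the future regimes is worth nothing (Theorem~\ref{ThEquiv}). So the averaging method solves every problem that can be solved in this sense.
\item We list all such models (Theorem~\ref{ThClass}). Besides two degenerate cases there are a Heston family, a linear family and a Bessel family. The last two are not affine, and they allow the volatility of the factor to switch.
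\item For one fixed intensity matrix, suppose that the value function is a smooth solution of the HJB system and that the optimal portfolio is a finite sum of products of a function of time and a function of the factor. Then the model is degenerate or of Heston type (Theorem~\ref{ThRank}).
\item Suppose that the squared market price of risk is not constant in the factor, and that the regimes differ in the factor dynamics or the market price of risk. If the problem is solvable for three risk aversions, then the model is the separable Heston model (Theorem~\ref{ThThree}). The number three is sharp. Thus the affine structure and the separability both follow from solvability.
\end{enumerate}

Several tools come from elsewhere. Finite-dimensional realizations and their analysis by Lie brackets are taken from term structure theory \cite{BS,FT}. The double commutator behind the classification is the ad-condition of the bispectral problem \cite{DG}. Without switching, the linear family consists of linearity-generating processes \cite{Gabaix}, which are the polynomial term structure models of degree one \cite{CT}. The Bessel family is built from the drifts of \cite{Benes,Wat}. To our knowledge, their role in portfolio choice with switching and the completeness of the list are new.

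Section~\ref{SecMod} states the model, and Section~\ref{SecHJB} defines explicit solvability in terms of the HJB system. Section~\ref{SecSol} contains the main theorems, Section~\ref{SecEx} the examples, and Section~\ref{SecConcl} the conclusion. Two longer proofs are in the appendices.

\section{Model and optimization problem}\label{SecMod}

\begin{Def}[Markov modulated factor model]
Let $\MC$ be a Markov chain on $E=\{1,\dots,l\}$, $l\ge2$, with irreducible intensity matrix $Q=(q_{ij})$. Let $W_P,W_X$ be Brownian motions, jointly independent of $\MC$, with constant correlation $\rho\in[-1,1]\setminus\{0\}$. While $\MC(t)=i$, the bank account, the risky asset and the factor follow
\begin{align}
\begin{aligned}
\dd P_0&=P_0\,r_i\,\dd t,\\
\dd P_1&=P_1\big[r_i\,\dd t+\sigma_P(X,i)\big(\gamma_i(X)\,\dd t+\dd W_P\big)\big],\\
\dd X&=\mu_i(X)\,\dd t+\sigma_i(X)\,\dd W_X .
\end{aligned}\label{Model}
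\end{align}
The factor takes values in an open interval $D$, the $r_i$ are constants, and $\sigma_P$ is continuous and positive. The augmented filtration generated by $\MC,W_P,W_X$ is denoted by $(\mathcal F_t)$.
\end{Def}

A strategy is a progressive process $\pi$, the fraction of wealth in the risky asset, whose exposure $\eta=\pi\sigma_P$ satisfies $\int_0^T\eta^2\dd t<\infty$ a.s. Wealth follows $\dd V=V[r\,\dd t+\eta(\gamma\,\dd t+\dd W_P)]$. For $U(v)=v^\delta/\delta$, where $\delta<1$ and $\delta\neq0$, the value function is
\[
\Phi(t,v,x,i)=\sup_\pi\IE\big[U(V^\pi(T))\,\big|\,V^\pi(t)=v,\ X(t)=x,\ \MC(t)=i\big].
\]
We use the notation
\begin{gather*}
\beta=\frac{\delta}{1-\delta},\qquad \vartheta=\frac1{1+\beta\rho^2}>0,\qquad \varepsilon=\frac{\beta}{2\vartheta},\qquad \tilde\mu_i=\mu_i+\beta\rho\sigma_i\gamma_i,\\
\tilde L_i=\tfrac12\sigma_i^2\partial_x^2+\tilde\mu_i\partial_x,\qquad g_i=\frac{\delta r_i}{\vartheta}+\varepsilon\gamma_i^2,\qquad \A_i=\tilde L_i+g_i .
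\end{gather*}
A prime is a derivative in the factor. A dot is a derivative in the time to maturity $\tau=T-t$.

A \emph{path} is a right-continuous function $m:[0,T]\to E$ with finitely many jumps. Let $\tilde X$ have generator $\tilde L_{m(s)}$ at time $s$, and set
\begin{equation}
h^m(t,x)=\IE\Big[\exp\Big\{\int_t^Tg_{m(s)}(\tilde X(s))\,\dd s\Big\}\,\Big|\,\tilde X(t)=x\Big].\label{hm}
\end{equation}
For the constant path $m\equiv i$ we write $h_i(\tau,x)=h^m(T-\tau,x)$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $\mu_i,\sigma_i,\gamma_i\in C^\infty(D)$ and $\sigma_i>0$.
\item[(A2)] For each $i$, the diffusions with coefficients $(\mu_i,\sigma_i)$ and $(\tilde\mu_i,\sigma_i)$ do not leave $D$ in finite time.
\item[(A3)] The functions $h^m$ are bounded on compact subsets of $[0,T]\times D$, uniformly in $m$.
\end{itemize}
Assumption (A2) is the usual well-posedness condition, compare \cite{GR}. Assumption (A3) is automatic if $\delta<0$ or if the $\gamma_i$ are bounded.

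\begin{remark}
The market is unchanged if $X$ is replaced by $y(X)$ for a smooth function $y$ with $y'\ne0$. If $y'<0$, we also change the signs of $W_X$ and $\rho$. We call this a \emph{change of scale}.
\end{remark}

\section{HJB approach}\label{SecHJB}

Write $\Phi(t,v,x,i)=\frac{v^\delta}{\delta}f_i(T-t,x)$. As in \cite[Section 3]{ENZ}, the HJB system is
\begin{gather}
\dot f_i=N_i(f_i)+\sum_jq_{ij}f_j,\qquad f_i(0,\cdot)=1,\label{HJB}\\
N_i(u)=\tilde L_iu+\vartheta g_iu+\frac{\beta\rho^2}{2}\sigma_i^2\frac{(u')^2}{u},\notag
\end{gather}
and the associated portfolio is
\begin{equation}
\bar\pi(t,x,i)=\frac{1}{(1-\delta)\sigma_P(x,i)}\Big\{\gamma_i(x)+\rho\sigma_i(x)\frac{f_i'}{f_i}(T-t,x)\Big\}.\label{Pi}
\end{equation}
The transformation of \cite{Zar} is the identity $N_i(h^\vartheta)=\vartheta h^{\vartheta-1}\A_ih$. It removes the gradient term but makes the coupling in \eqref{HJB} non-linear.

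By a \emph{solution} we mean a smooth positive $f$ on $[0,T]\times D$ which satisfies \eqref{HJB} and gives the value function. If the intensities are piecewise constant in time, $f$ is required to be continuous, and smooth on each piece.

\begin{Def}[Explicit solvability]\label{DefFDR}
The problem is \emph{explicitly solvable}, or has a \emph{finite-dimensional realization}, if there exist
\begin{itemize}
\item an open set $O\subset\IR^n$, a point $z_0\in O$ and a smooth map $F:O\times D\to(0,\infty)^l$,
\item a neighbourhood $\mathcal U$ of $Q$ among the intensity matrices, and a smooth vector field $Z_R$ on $O$ for each $R\in\mathcal U$,
\end{itemize}
with the following property. For every piecewise constant $R:[0,T]\to\mathcal U$, the solution of $\dot z=Z_{R(\tau)}(z)$, $z(0)=z_0$, exists on $[0,T]$, and $f(\tau,x)=F(z(\tau),x)$ is a solution for the chain with intensity matrix $R(T-t)$ at time $t$.
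\end{Def}

Neither the form of $F$ nor the number of ODEs is restricted. Time-dependent intensities are needed to give the definition content, since otherwise $z=(\tau,R)$ would realize every smooth family of solutions. The solutions of \cite{BR} and of \cite[Theorem 4.9]{ENZ} have the required form. A different notion, which involves only the given matrix $Q$, is treated in Theorem~\ref{ThRank}.

\section{Explicit solutions}\label{SecSol}

We first solve the problem of an investor who knows the path of the chain. We then characterize explicit solvability, list the solvable models, and finally let the risk aversion vary.

\subsection{The informed investor as an intermediate step}

An \emph{informed} investor may use the filtration enlarged at time $0$ by the whole path of $\MC$. Define
\begin{align}
\bar\Phi(t,v,x,i)&=\frac{v^\delta}{\delta}\,\IE\big[h^{\MC}(t,x)^\vartheta\,\big|\,\MC(t)=i\big],\label{Average}\\
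\bar\eta(t)&=\frac1{1-\delta}\Big\{\gamma_{\MC(t)}+\rho\vartheta\sigma_{\MC(t)}\frac{(h^{\MC})'}{h^{\MC}}\Big\}\Big|_{(t,X(t))}.\label{Eta}
\end{align}
Equation \eqref{Average} is the averaging formula of \cite[Theorem 4.5]{ENZ}. It is finite by (A3).

\begin{lemma}[Solution for the informed investor]\label{LemInf}
Each $h^m$ is positive and continuous. On the closure of each interval of constancy of $m$, it is smooth and solves $\partial_th^m+\A_ih^m=0$, where $i$ is the value of $m$ on that interval. The informed investor has value function $\bar\Phi$ and optimal exposure $\bar\eta$. In particular, $\Phi\le\bar\Phi$. If the expected utilities of exposures $\eta_n$ converge to $\bar\Phi(0,v,x,i)$, then $\int_0^T(\eta_n-\bar\eta)^2\dd t\to0$ in probability.
\end{lemma}

The proof is in Appendix~\ref{AppA}. It uses nothing about the law of $\MC$ except its independence of the Brownian motions.

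\subsection{Solvability and the value of regime information}

\begin{theorem}[Characterization of explicit solvability]\label{ThEquiv}
In Model \eqref{Model}, under (A1)--(A3), the following are equivalent.
\begin{itemize}
\item[(a)] The problem is explicitly solvable.
\item[(b)] There is a solution of the form $f_i(\tau,x)=\xi_i(\tau)\varphi(\tau,x)^\vartheta$.
\item[(c)] $\Phi(0,v,x,i)=\bar\Phi(0,v,x,i)$ for some $v>0$, $x\in D$ and $i\in E$.
\item[(d)] For each $\tau\in[0,T]$, the functions $h_1(\tau,\cdot),\dots,h_l(\tau,\cdot)$ are proportional.
\end{itemize}
In this case write $h_i(\tau,x)=\exp\{\int_0^\tau c_i\}\,\varphi(\tau,x)$ with smooth $c_i$ and $\varphi$. Then $\Phi=\bar\Phi$ everywhere, (b) holds with
\begin{equation}
\dot\xi_i=\vartheta c_i\xi_i+\sum_jq_{ij}\xi_j,\qquad\xi_i(0)=1,\label{Xi}
\end{equation}
and the following portfolio, which does not depend on $Q$, is optimal:
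\begin{equation}
\bar\pi(t,x,i)=\frac{1}{(1-\delta)\sigma_P(x,i)}\Big\{\gamma_i(x)+\rho\vartheta\sigma_i(x)\frac{\varphi'}{\varphi}(T-t,x)\Big\}.\label{PiSep}
\end{equation}
\end{theorem}

\begin{proof}
\textbf{(a) implies (b).} Call $z$ \emph{reachable} if $z=z(\tau)$ for some $R(\cdot)$ and some $\tau<T$. For such $z$, put $u=F(z,\cdot)$ and let $\mathcal V$ be the span of the $n$ functions $\partial_{z_k}F(z,\cdot)$.

Let $\mathcal Y_R(u)=N(u)+Ru$, where $N(u)=(N_i(u_i))_i$. Consider functionals $\Theta(u)$ that are smooth functions of finitely many derivatives of $u$ at a fixed point $x$. On these, $\mathcal Y_R$ acts as the derivation $(\mathcal Y_R\Theta)(u)=D\Theta(u)\mathcal Y_R(u)$. Starting from a reachable point, the flow of $Z_R$ stays reachable for a short time. Hence \eqref{HJB} gives
\[
Z_R(\Theta\circ F)=(\mathcal Y_R\Theta)\circ F\quad\text{at reachable points.}
\]
For the same reason, this identity can be differentiated along further fields $Z_{R'}$. So it extends to products of the fields, and hence to iterated commutators. A commutator of vector fields on $O$ is again a vector field. Taking $\Theta(u)=u_i(x)$, we conclude that every element of the Lie algebra generated by the $\mathcal Y_R$ maps $u$ into $\mathcal V$.

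Fix $i\ne j$. Let $S$ be the intensity matrix whose only non-zero entries are $S_{ij}=1$ and $S_{ii}=-1$. Since $Q+tS\in\mathcal U$ for small $t>0$, the field $u\mapsto Su$ lies in the Lie algebra. So does $N$, because $Q$ is a linear combination of such matrices. The iterated commutators of $S$ with $N$, evaluated at $u$, are the derivatives at $s=0$ of
\[
G(s)=e^{-sS}N(e^{sS}u),\qquad s\ge0 .
\]
For each $x$, the function $s\mapsto G(s)(x)$ is real analytic. So every linear combination of point evaluations that vanishes on $\mathcal V$ vanishes on $G(s)$. As $\mathcal V$ is finite-dimensional, $G(s)\in\mathcal V$. Consequently the functions $N_i\big((e^{sS}u)_i\big)$, $s\ge0$, span a finite-dimensional space.

With $k=u_i/u_j-1$ and $\theta=e^{-s}$, we have $(e^{sS}u)_i=u_j(1+\theta k)$ and
\[
\frac{\big[(u_j(1+\theta k))'\big]^2}{u_j(1+\theta k)}=\frac{(u_j')^2}{u_j}(1+\theta k)+2\theta u_j'k'+\theta^2u_j\frac{(k')^2}{1+\theta k}.
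\]
Since $\beta\rho^2\sigma_i^2\ne0$, the functions $(k')^2/(1+\theta k)$, $0<\theta\le1$, span a finite-dimensional space. On an interval where $k'\ne0$ they would be linearly independent. Thus $k'\equiv0$. Taking $R(\cdot)\equiv Q$, and using continuity at $\tau=T$, we obtain (b).

\textbf{(b) implies (c).} We may take $\varphi=f_1^{1/\vartheta}$. Then $\varphi(0,\cdot)=1$ and $\xi_i(0)=1$. Define $c_i$ by \eqref{Xi}. System \eqref{HJB} becomes
\begin{equation}
\A_i\varphi=\dot\varphi+c_i\varphi,\qquad i\in E.\label{Common}
\end{equation}
Therefore
\begin{equation}
\hat h^m(t,x)=\exp\Big\{\int_t^Tc_{m(s)}(T-s)\,\dd s\Big\}\varphi(T-t,x)\label{hhat}
\end{equation}
makes $\hat h^m(t,\tilde X(t))\exp\{\int_0^tg_{m(s)}(\tilde X(s))\dd s\}$ a positive local martingale. Hence $\hat h^m\ge h^m$. The Feynman--Kac formula for \eqref{Xi} gives $f_i(T,x)=\IE[\hat h^{\MC}(0,x)^\vartheta\,|\,\MC(0)=i]$.

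If $\delta>0$, this shows $\Phi\ge\bar\Phi$ at time $0$, and Lemma~\ref{LemInf} gives equality. If $\delta<0$, comparison with $\pi=0$ shows that $f$ is bounded, and the $g_i$ are bounded above. The local martingale is then bounded, so $\hat h^m=h^m$ and again $\Phi=\bar\Phi$.

\textbf{(c) implies (d).} Apply Lemma~\ref{LemInf} to a maximizing sequence of $(\mathcal F_t)$-progressive exposures. A subsequence converges to $\bar\eta$ almost everywhere. So $\bar\eta(t)$ is $\mathcal F_t$-measurable for almost every $t$. Since $\rho\sigma_i\neq0$, the same holds for $(\log h^{\MC})'(t,X(t))$.

Fix such a $t>0$ and any $i\in E$. The event $\{\MC(t)=i\}$ has positive probability. On it, the law of $X(t)$ has support $D$, by (A1). Given $\mathcal F_t$, the future of the chain on this event is a chain started at $i$. Hence, for $x$ in a dense subset of $D$, the map $m\mapsto(\log h^m)'(t,x)$ is a.s.\ constant under the law of that chain. The constant path has positive probability. By continuity in $x$, it follows that $h^m(t,\cdot)$ is proportional to $h_i(T-t,\cdot)$ for almost every $m$.

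Suppose $q_{ij}>0$, and let $m_s$ equal $i$ before time $s$ and $j$ from then on. The jump time of such paths has a positive density. Thus $h^{m_s}(t,\cdot)$ is proportional to $h_i(T-t,\cdot)$ for almost all $t<s$. Letting $t\uparrow s$ shows that $h_j(T-s,\cdot)$ is proportional to $h_i(T-s,\cdot)$ for almost every $s$, and by continuity for every $s$. Irreducibility gives (d).

\textbf{(d) implies (a) and the remaining claims.} This is the argument of \cite[Theorem 4.5]{ENZ}. By the Markov property, the Feynman--Kac semigroup of $\A_i$ at time $s$ maps $\varphi(\tau,\cdot)$ to $\exp\{\int_\tau^{\tau+s}c_i\}\varphi(\tau+s,\cdot)$. Iterating over the pieces of $m$ gives $h^m=\hat h^m$. Hence $\bar\eta$ is the exposure of \eqref{PiSep}, which is $(\mathcal F_t)$-progressive. So $\Phi=\bar\Phi$, and averaging \eqref{hhat} gives (b) with \eqref{Xi}.

All of this remains true for time-dependent intensities. Extend $\log\varphi$ and $c_i$ smoothly to $\tau\in\IR$. Then $z=(\tau,\xi_1,\dots,\xi_l)$ and $F_i(z,x)=\xi_i\varphi(\tau,x)^\vartheta$ give a realization.
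\end{proof}

\begin{remark}
Leverage is essential. For $\rho=0$ the exposure \eqref{Eta} does not anticipate, so (c) holds in every model, whether or not (d) does.
\end{remark}

\subsection{The solvable models}

Condition (d) holds trivially in two cases, which we call \emph{degenerate}:
\begin{itemize}
\item[(D1)] Every $\gamma_i^2$ is constant. Then the value does not depend on the factor.
\item[(D2)] The functions $\sigma_i$, $\tilde\mu_i$ and $(\gamma_i^2)'$ do not depend on $i$. Then the $\A_i$ differ by constants, and the problem reduces to one without switching.
\end{itemize}
In the next theorem the $\Gamma_i$ are constants and $c_i^0=\delta r_i/\vartheta+\varepsilon\Gamma_i$.

\begin{theorem}[Classification of the solvable models]\label{ThClass}
Let Model \eqref{Model} satisfy (A1)--(A3) and be non-degenerate. The problem is explicitly solvable if and only if, after a change of scale, the model is of one of the following types. In each case the solution is given by Theorem~\ref{ThEquiv} with the stated $\varphi$ and $c_i$.
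\begin{itemize}
\item[(H)] \emph{Heston type.} $D=(0,\infty)$ and
\[
\sigma_i=\chi\sqrt x,\qquad\tilde\mu_i=\mu_i^0-\tilde\kappa x,\qquad\gamma_i^2=\Gamma_i+\Gamma x,
\]
with constants $\chi,\Gamma>0$, $\tilde\kappa\in\IR$ and $\mu_i^0\ge\chi^2/2$. Here
\[
\varphi=e^{B(\tau)x},\qquad c_i=c_i^0+\mu_i^0B,\qquad\dot B=\tfrac12\chi^2B^2-\tilde\kappa B+\varepsilon\Gamma,\quad B(0)=0.
\]
\item[(L)] \emph{Linear type.} The function $Y=\gamma_1^2$ is not constant, and there are constants $k_0,k_1$ such that, for all $i$,
\[
\gamma_i^2=\Gamma_i+Y,\qquad\tilde L_iY=k_0+k_1Y-\varepsilon Y^2 .
\]
Moreover, either $Y$ is bounded, or $\delta>0$ and none of the diffusions with coefficients $\big(\tilde\mu_i+\sigma_i^2Y'/(1+Y),\,\sigma_i\big)$ leaves $D$. Here $c_i=c_i^0$ and
\[
\varphi=A(\tau)+B(\tau)Y,\qquad\dot A=k_0B,\quad\dot B=\varepsilon A+k_1B,\quad A(0)=1,\ B(0)=0.
\]
\item[(B)] \emph{Bessel type.} Either $D=\IR$ and $\psi_0(x)=\cosh(x+x_0)$, or $D=(0,\infty)$ and $\psi_0(x)=\sqrt x\,I_n(x)$, where $I_n$ is the modified Bessel function of real order $n\ge0$. The $\sigma_i$ are constants and, with $\omega=\psi_0'/\psi_0$ and a constant $\Gamma>0$,
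\[
\tilde\mu_i=\sigma_i^2\omega(x)+\varepsilon\Gamma x,\qquad\gamma_i^2=\Gamma_i+\Gamma x\,\omega(x).
\]
Here
\[
\varphi=\frac{\psi_0(e^{\varepsilon\Gamma\tau}x)}{\psi_0(x)},\qquad c_i=c_i^0+\tfrac12\sigma_i^2\big(e^{2\varepsilon\Gamma\tau}-1\big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{AppB}. Its main idea is that $\varphi(\tau,\cdot)$ evolves under $\A_1$ while remaining an eigenfunction of $\A_i-\A_1$. If the eigenvalue moves, a double commutator of these operators must vanish. Among the resulting equations are Airy's equation and the stationary Korteweg--de Vries equation, and their solutions are excluded by their behaviour at the ends of $D$.

We now keep $Q$ fixed. An exponential-affine or exponential-polynomial ansatz, even with regime-dependent coefficients, leads to a portfolio of the form
\begin{equation}
\bar\pi(t,x,i)=\sum_{k=1}^{n}B_{ik}(t)\,\phi_{ik}(x).\label{Rank}
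\end{equation}
The next theorem covers all such attempts.

\begin{theorem}[Portfolios of finite rank]\label{ThRank}
Let Model \eqref{Model} satisfy (A1)--(A3). Suppose that, for the given $Q$, there is a solution whose portfolio \eqref{Pi} has the form \eqref{Rank}. Then the model is degenerate or, after a change of scale, of type (H).
\end{theorem}

\begin{proof}
We use the following consequence of the theorem of Ax \cite{Ax}. If $y_1,\dots,y_p$ are complex formal power series without constant term that are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})$ has transcendence degree at least $p$ over $\mathbb C$.

Let $u_i=\log f_i$. By \eqref{Pi} and \eqref{Rank}, the functions $u_i(\tau,\cdot)$ lie in one finite-dimensional space of smooth functions, and so do the $\dot u_i(\tau,\cdot)$. By \eqref{HJB},
\[
w_i:=\frac{(Qf)_i}{f_i}=\dot u_i-\tilde L_iu_i-\frac{\sigma_i^2}{2\vartheta}(u_i')^2-\vartheta g_i .
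\]
So the $w_i(\tau,\cdot)$ also lie in a finite-dimensional space. Fix $x_0\in D$. Let $\mathbb K$ be the field generated over $\mathbb C$ by the formal Taylor series at $x_0$ of all $u_i(\tau,\cdot)$ and $w_i(\tau,\cdot)$. It is finitely generated.

The irreducible matrix $Q-\operatorname{diag}(w)$ has non-negative off-diagonal entries and the positive null vector $f$. By the Perron--Frobenius theorem it has rank $l-1$ at $x_0$. Cramer's rule then shows that the Taylor series of $f_j/f_i$ belongs to $\mathbb K$. Let $y_\tau$ be the Taylor series of $(u_j-u_i)(\tau,\cdot)$ without its constant term. Both $y_\tau$ and $e^{y_\tau}$ lie in $\mathbb K$. By Ax's theorem the $y_\tau$ span a finite-dimensional, hence countable, vector space over $\mathbb Q$.

The continuous function $\tau\mapsto(u_j-u_i)'(\tau,x_0)$ therefore has countable range. It vanishes at $\tau=0$, so it vanishes identically. As $x_0$ was arbitrary, condition (b) of Theorem~\ref{ThEquiv} holds, and Theorem~\ref{ThClass} applies.

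It remains to exclude (L) and (B). In type (L), $\varphi'/\varphi=\theta Y'/(1+\theta Y)$, where $\theta=B/A$ covers an interval. These functions are linearly independent for distinct $\theta\neq0$. In type (B), $\varphi'/\varphi=k\omega(kx)-\omega(x)$, where $k$ covers an interval. The meromorphic functions $\omega(kx)$ are linearly independent, because the smallest modulus of a non-zero pole is proportional to $1/k$.
\end{proof}

\subsection{Solvability for several risk aversions}

A market model is meant to serve investors with different preferences, whereas the normal forms (L) and (B) involve $\delta$. Fix the market. Let $\Delta$ be the set of all $\delta$ such that, for some horizon $T>0$, (A1)--(A3) hold and the problem is explicitly solvable.

\begin{theorem}[Characterization of the separable Heston model]\label{ThThree}
In Model \eqref{Model}, suppose that some $\gamma_i^2$ is not constant and that the triples $(\mu_i,\sigma_i,\gamma_i)$ are not all equal. If $\Delta$ has at least three elements, then after a change of scale $D=(0,\infty)$ and
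\begin{equation}
\dd X=\big(\mu^0_{\MC(t)}-\kappa X\big)\dd t+\chi\sqrt X\,\dd W_X,\qquad\gamma_i(x)=d\sqrt x,\label{SMMH}
\end{equation}
with constants $\kappa\in\IR$, $\chi>0$, $d\ne0$ and $\mu_i^0\ge\chi^2/2$. Conversely, in Model \eqref{SMMH} the set $\Delta$ contains every $\delta<1$, $\delta\neq0$. There are markets satisfying the hypotheses for which $\Delta$ has exactly two elements.
\end{theorem}

\begin{proof}
Suppose $|\Delta|\ge3$ and put $Y=\gamma_1^2$. By \eqref{First} in Appendix~\ref{AppB}, the differences $\gamma_i^2-Y$ are constant, so $Y$ is not. Also, $(\tilde L_i-\tilde L_j)Y$ is constant for each $\delta\in\Delta$.

\textbf{Step 1: the $\sigma_i$ coincide.} Otherwise each $\delta\in\Delta$ gives type (L) or (B). Suppose one of them gives type (B). Use its scale, and choose $\sigma_i\ne\sigma_j$. Comparing two values of $\beta$ shows that $(\sigma_i\gamma_i-\sigma_j\gamma_j)Y'$ is constant. As $x\to\infty$ we have $Y\sim\Gamma x$, and so $|\sigma_i\gamma_i-\sigma_j\gamma_j|\to\infty$. Then $Y'\to0$, which contradicts $Y\sim\Gamma x$.

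So three values of $\beta$ give type (L), and for each of them
\[
\tfrac12\sigma_1^2Y''+\mu_1Y'+\beta\rho\sigma_1\gamma_1Y'+\tfrac12\beta(1+\beta\rho^2)Y^2\in\operatorname{span}\{1,Y\}.
\]
This expression is quadratic in $\beta$. Its leading coefficient $\rho^2Y^2/2$ must therefore lie in $\operatorname{span}\{1,Y\}$. That is impossible for a continuous non-constant $Y$.

\textbf{Step 2: two values of $\delta$ give type (H).} Write $\sigma=\sigma_i$. With a common $\sigma$, the equations of type (B) imply (D2). So do those of type (L). Indeed, they give $(\tilde\mu_i-\tilde\mu_j)Y'=0$, and $\{Y'\neq0\}$ is dense by uniqueness for the ODE satisfied by $Y$. If (D2) held for two values of $\beta$, the triples $(\mu_i,\sigma_i,\gamma_i)$ would all be equal. Hence at least two elements of $\Delta$ give type (H).

\textbf{Step 3.} In type (H) the scale is a positive multiple of $Y-\inf Y$. So we may use the same scale for both values of $\beta$. Since $\mu_i+\beta\rho\sigma\gamma_i$ is affine with slope independent of $i$ for both, the same is true of $\mu_i$ and of $\sigma\gamma_i$. But $(\sigma\gamma_i)^2=\chi^2x(\Gamma_i+\Gamma x)$ is the square of an affine function only if $\Gamma_i=0$. This gives \eqref{SMMH}.

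Conversely, \eqref{SMMH} has the form (H) for every $\delta$, with $\tilde\kappa=\kappa-\beta\rho\chi d$. Assumptions (A1) and (A2) hold. So does (A3) whenever $B$ exists on $[0,T]$, because $h^m\le\hat h^m$. A market with $|\Delta|=2$ is given in Section~\ref{SecTwo}.
\end{proof}

\section{Examples}\label{SecEx}

\subsection{Markov modulated Heston model with leverage}

Consider the general Heston model of \cite[Section 5]{ENZ}:
\[
\mu_i=\kappa_i(\theta_i-x),\qquad\sigma_i=\chi_i\sqrt x,\qquad\gamma_i=d_i\sqrt x,\qquad2\kappa_i\theta_i\ge\chi_i^2>0 .
\]
Here $\chi_i>0$ and the $d_i$ are not all zero.

\begin{corollary}[Solvability of the Markov modulated Heston model]
Let $\rho\ne0$ and, if $\delta>0$, assume (A3). The problem is explicitly solvable if and only if
\[
\chi_i,\qquad d_i^2,\qquad\kappa_i-\beta\rho\chi_id_i
\]
do not depend on $i$. Otherwise no solution has a portfolio of the form \eqref{Rank}, and $\Phi(0,v,x,i)<\bar\Phi(0,v,x,i)$ for all $v>0$, $x>0$ and $i\in E$.
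\end{corollary}

\begin{proof}
We have $h_i=\exp\{A_i(\tau)+B_i(\tau)x\}$, where $B_i(0)=0$ and
\[
\dot B_i=\tfrac12\chi_i^2B_i^2-(\kappa_i-\beta\rho\chi_id_i)B_i+\varepsilon d_i^2 .
\]
Condition (d) says that the $B_i$ coincide. At least one of them is not constant, so this holds exactly when the quadratic polynomials coincide. Now apply Theorems~\ref{ThEquiv}, \ref{ThClass} and~\ref{ThRank}.
\end{proof}

\begin{remark}
The separable class in \cite[Section 4.3]{ENZ} formally allows $\sigma_i^2=b^2(\Gamma_i+\Gamma x)$ with $\Gamma>0$ and unequal $\Gamma_i$. These models are absent from Theorem~\ref{ThClass} because the regimes have no common state space. If all $\sigma_i$ are positive on $D$, the regime with the largest $\Gamma_i$ leaves $D$ through its left endpoint.
\end{remark}

\subsection{A solvable model with switching factor volatility}

Take $D=\IR$, constants $\sigma_i,\Gamma_i,\Gamma>0$, and
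\[
\gamma_i(x)=\sqrt{\Gamma_i+\Gamma x\tanh x},\qquad\mu_i(x)=\varepsilon\Gamma x+\sigma_i^2\tanh x-\beta\rho\sigma_i\gamma_i(x).
\]
The factor is mean reverting if $\delta<0$. The model has the form (B). Assumptions (A1) and (A2) are clear, and (A3) holds for every $T$ because $h^m\le\hat h^m$. With $k=e^{\varepsilon\Gamma(T-t)}$, the optimal portfolio is
\[
\bar\pi(t,x,i)=\frac{\gamma_i(x)+\rho\vartheta\sigma_i\big(k\tanh(kx)-\tanh x\big)}{(1-\delta)\sigma_P(x,i)} .
\]
If the $\sigma_i$ are not all equal, the first argument in Step 1 of the proof of Theorem~\ref{ThThree} shows that this market is solvable for no other risk aversion.

\subsection{A model that is solvable for exactly two investors}\label{SecTwo}

Choose $\delta_1\ne\delta_2$ such that the corresponding $\beta_1,\beta_2$ satisfy $1+\rho^2(\beta_1+\beta_2)\ne0$. Put
\[
s=\frac{\Gamma\big(1+\rho^2(\beta_1+\beta_2)\big)}{2\rho},\qquad b=-\tfrac12\Gamma\rho^2\beta_1\beta_2,
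\]
where the sign of $\Gamma\neq0$ is chosen so that $s>0$. Take distinct $\Gamma_i>|\Gamma|$, and let $\kappa>0$ and $\theta\in(0,1)$. On $D=(0,1)$ define
\[
\gamma_i=\sqrt{\Gamma_i+\Gamma x},\qquad\sigma_i=\frac{s\,x(1-x)}{\gamma_i},\qquad\mu_i=\kappa(\theta-x)+b\,x(1-x).
\]
The coefficients are smooth on $[0,1]$. At both endpoints $\sigma_i$ vanishes and the drifts point inwards. So (A1)--(A3) hold for all $\delta$ and $T$.

The function $\tilde L_iY+\varepsilon Y^2$ is a polynomial of degree at most two that does not depend on $i$. Its coefficient of $x^2$ is
\[
\Gamma(\varepsilon\Gamma-b-\beta\rho s)=\tfrac12\Gamma^2\rho^2(\beta-\beta_1)(\beta-\beta_2).
\]
Hence the model is of type (L) for $\delta_1$ and $\delta_2$. Since the $\sigma_i$ differ, it is not of the form \eqref{SMMH}. So $\Delta=\{\delta_1,\delta_2\}$. For example, one may take $\rho=-0.8$, $\delta_1=0.3$ and $\delta_2=-1$, the values used in the numerical study of \cite{ENZ}.

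\section{Conclusion}\label{SecConcl}

In one-factor markets with leverage that satisfy (A1)--(A3), the power utility problem has a finite-dimensional realization exactly when information about future regimes has no value. The non-degenerate markets with this property are of Heston, linear or Bessel type, and only the separable Heston model serves three different investors. This explains why the method of \cite{ENZ} stops at separability. The results concern exact reductions and place no restriction on numerical or asymptotic methods. We have not treated several factors, regime-dependent correlation or factor-dependent interest rates.

\appendix

\section{Proof of Lemma \ref{LemInf}}\label{AppA}

\textbf{Regularity.} Work backwards over the pieces of $m$. On each piece, by (A2), $h^m$ is the increasing limit of solutions of Dirichlet problems on compact subintervals of $D$, with zero lateral data and smoothly truncated terminal data. These solutions are locally uniformly bounded by (A3). Local Schauder estimates hold up to the terminal time, because the terminal data are smooth. They give the stated regularity and the equation.

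\textbf{A change of measure.} The verification follows the usual lines, see \cite{Zar,GR}. Condition on $\MC=m$, write $h=h^m$ and $p=\sigma h'/h$, and let $\bar V$ be the wealth generated by $\bar\eta$. It\^o's formula gives
\[
\bar V(t)^\delta h(t,X(t))^\vartheta=v^\delta h(0,x)^\vartheta Z(t),\qquad Z=\mathcal E\Big(\int\delta\bar\eta\,\dd W_P+\int\vartheta p\,\dd W_X\Big).
\]
Write $W_P=\rho W_X+\sqrt{1-\rho^2}\,W^\perp$. Since $\delta\rho\bar\eta+\vartheta p=\beta\rho\gamma+p$,
\[
Z=\mathcal E\Big(\int\beta\rho\gamma\,\dd W_X\Big)\,\mathcal E\Big(\int p\,(\dd W_X-\beta\rho\gamma\,\dd t)\Big)\,\mathcal E\Big(\int\delta\sqrt{1-\rho^2}\,\bar\eta\,\dd W^\perp\Big).
\]
The third factor has conditional mean one given $W_X$. By (A2), the first is the density process of a measure under which $X$ has the law of $\tilde X$. At time $T$ the second equals $\exp\{\int_0^Tg\,\dd t\}/h(0,x)$, which has mean one under that measure by \eqref{hm}. So $Z$ is a martingale, and $\IE\,U(\bar V(T))=\bar\Phi:=\bar\Phi(0,v,x,i)$.

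Define $\dd\hat\IP/\dd\IP=U(\bar V(T))/\bar\Phi$. In the enlarged filtration, $\hat W=W_P+\int(\gamma-\bar\eta)\dd t$ is a $\hat\IP$-Brownian motion. Every informed strategy satisfies $V/\bar V=\mathcal E(M)$, where $M=\int(\eta-\bar\eta)\dd\hat W$.

\textbf{Optimality and stability.} Put $\Lambda=\mathcal E(M)(T)$, so that $\hat\IE\Lambda\le1$. The function $j(y)=y-1+(1-y^\delta)/\delta$ is strictly convex, with minimum $j(1)=0$. We have
\[
\bar\Phi-\IE\,U(V(T))=\delta\bar\Phi\,\big(\hat\IE j(\Lambda)+1-\hat\IE\Lambda\big),\qquad\delta\bar\Phi>0 .
\]
This proves optimality. Other starting times are treated in the same way.

If the left side tends to zero along $\eta_n$, then $\Lambda_n\to1$ in probability. Moreover, $\Lambda_n^{1/2}e^{\langle M_n\rangle(T)/8}=\mathcal E(M_n/2)(T)$ has mean at most one. By Fatou's lemma,
\[
\hat\IE\big[\Lambda_n^{1/2}\big(e^{\langle M_n\rangle(T)/8}-1\big)\big]\le1-\hat\IE\Lambda_n^{1/2}\longrightarrow0 .
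\]
Hence $\langle M_n\rangle(T)\to0$ in probability under $\hat\IP$, and so also under $\IP$.\qed

\section{Proof of Theorem \ref{ThClass}}\label{AppB}

By Theorem~\ref{ThEquiv}, we have to decide when condition (d) holds.

\subsection{Sufficiency}

In each type, direct substitution gives \eqref{Common}. For (B), put $k=e^{\varepsilon\Gamma\tau}$. The equation $\psi_0''=(1+C/x^2)\psi_0$, with $C=0$ or $C=n^2-\frac14$, gives $\varphi''+2\omega\varphi'=(k^2-1)\varphi$, and also $\dot\varphi=\varepsilon\Gamma x(\varphi'+\omega\varphi)$. It remains to identify $\exp\{\int_0^\tau c_i\}\varphi$ with the expectation $h_i$.

For (H), this is the affine transform formula, which is valid as long as $B$ is finite, see \cite{KRM}. The function $B$ can only explode to $+\infty$, and (A3) excludes this on $[0,T]$.

For (B), the relevant local martingale is a stochastic exponential with integrand $\sigma_i(k\omega(kx)-\omega(x))$. This is bounded, since $\omega=\tanh(x+x_0)$ or $\omega=(n+\frac12)/x+I_{n+1}/I_n$.

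For (L) with bounded $Y$, the local martingale is bounded. For unbounded $Y$, put $G=1+Y$. The function
\[
\ell=\frac{(\tilde L_i+\varepsilon Y)G}{G}=\frac{k_0+(k_1+\varepsilon)Y}{1+Y}
\]
is bounded, and so is $\varphi/G$. Let $\hat X$ be the diffusion with coefficients $(\tilde\mu_i+\sigma_i^2G'/G,\sigma_i)$. Let $T_n$ denote the exit times from compact intervals that exhaust $D$. Optional stopping and Girsanov's theorem give
\begin{align}
\begin{aligned}
\varphi(\tau,x)={}&\IE\big[e^{\int_0^\tau\varepsilon Y(\tilde X)\dd s};\,T_n>\tau\big]\\
&+G(x)\,\IE\Big[e^{\int_0^{T_n}\ell(\hat X)\dd s}\,\frac{\varphi}{G}\big(\tau-T_n,\hat X(T_n)\big);\,T_n\le\tau\Big].
\end{aligned}\label{Defect}
\end{align}
The first term tends to $e^{-c_i^0\tau}h_i(\tau,x)$. If $\hat X$ does not leave $D$, the second tends to zero.

\subsection{Necessity}

Assume (d). Put $Y=\gamma_1^2$, $\A=\tilde L_1+\varepsilon Y$ and $\varphi=e^{-\delta r_1\tau/\vartheta}h_1$. Then $\dot\varphi=\A\varphi$, $\varphi(0,\cdot)=1$ and $\dot\varphi(0,\cdot)=\varepsilon Y$. By (d), the ratio $(\A_i-\A_1)\varphi/\varphi$ does not depend on $x$. At $\tau=0$ this shows that $\gamma_i^2-Y$ is constant. Hence the operators $M_i=\tilde L_i-\tilde L_1$ satisfy
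\[
M_i\varphi=\lambda_i(\tau)\varphi,\qquad\lambda_i(0)=0 .
\]
Differentiating at $\tau=0$, we find that
\begin{equation}
\gamma_i^2-Y\quad\text{and}\quad M_iY\quad\text{are constant.}\label{First}
\end{equation}
So far we have not used non-degeneracy. It says that $Y$ is not constant and that some $M_i$ is non-zero. There are three cases.

\subsubsection*{Case 1: all $\lambda_i$ vanish identically}

Choose $M_i\neq0$ and an open interval $I$ on which its leading coefficient has no zero. The restrictions of the $\varphi(\tau,\cdot)$ to $I$ lie in the kernel of $M_i$, so they span a space of dimension at most two. This space is invariant under $\A$, because $\A\varphi=\dot\varphi$. By the Cayley--Hamilton theorem there are constants $k_0,k_1$ such that
\[
u:=\ddot\varphi-k_1\dot\varphi-\varepsilon k_0\varphi=0\quad\text{on }[0,T]\times I .
\]
On all of $D$ we have $\dot u=\A u$. A solution of a linear parabolic equation with smooth coefficients that vanishes on $(0,T)\times I$ vanishes on $(0,T)\times D$, see \cite{Miz}. So $u\equiv0$. It follows that $\varphi=A+BY$ with $A,B$ as in (L). At $\tau=0$ we obtain $\tilde L_1Y=k_0+k_1Y-\varepsilon Y^2$. Since $M_iY=0$, the same equation holds for every $i$.

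Suppose $Y$ is unbounded. As $B(\tau)\sim\varepsilon\tau$ and $\varphi>0$, we need $\varepsilon>0$, that is, $\delta>0$. For small $\tau_0>0$ and $s\le\tau_0$, we then have $(\varphi/G)(s,\cdot)\ge\min\{A(s),B(s)\}\ge\varepsilon s/2$. Also $h_i=e^{c_i^0\tau}\varphi$, so the second term in \eqref{Defect} tends to zero. Therefore $\IE(\tau_0-T_n)^+\to0$ for $\hat X$. Thus $\hat X$ cannot leave $D$ before time $\tau_0$, from any starting point. By the Markov property it never leaves $D$. The model is of type (L).

\subsubsection*{Case 2: some $\lambda_i\not\equiv0$, and all $M_j$ have order at most one}

Write $M_i=\zeta\partial_x$ and $\lambda=\lambda_i$. Since $\zeta\varphi'/\varphi=\lambda(\tau)$, the function $\zeta$ has no zero. In the scale $y=\int\dd x/\zeta$ we have $\varphi=\exp\{A(\tau)+\lambda(\tau)y\}$. Writing $\tilde L_1=a\partial_y^2+b\partial_y$ gives
\[
a\lambda^2+b\lambda+\varepsilon Y=\dot A+\dot\lambda y .
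\]
As in \cite{DK}, evaluation at three distinct values of $\lambda$ shows that $a$, $b$ and $Y$ are affine in $y$. The equation $M_j\varphi=\lambda_j\varphi$ shows that each $M_j$ is a constant multiple of $\partial_y$.

Since $Y\ge0$ is not constant, $D$ has a finite endpoint in this scale. By (A2), $a$ vanishes at every finite endpoint. So $D$ is a half-line, which we normalize to $(0,\infty)$. Then $a=\chi^2y/2$ and $Y$ is increasing, and (A2) gives $\mu_j^0\ge\chi^2/2$. The model is of type (H).

\subsubsection*{Case 3: some $\lambda_i\not\equiv0$, and some $M_j$ has order two}

A suitable linear combination $M=\alpha\partial_x^2+\zeta\partial_x$ of the $M_i$ satisfies
\[
\alpha\not\equiv0,\qquad M\varphi=\lambda(\tau)\varphi,\qquad\lambda(0)=0,\qquad\lambda\not\equiv0 .
\]
The functions $\varphi(\tau,\cdot)$ belonging to distinct values of $\lambda$ are linearly independent on every subinterval. Hence a linear differential operator that annihilates all $\varphi(\tau,\cdot)$ is zero.

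\textbf{Step 1: the commutator equations.} Let $I$ be a component of $\{\alpha\ne0\}$. Replacing $M$ by $-M$ if necessary, assume $\alpha>0$ on $I$. In the scale $y=\int\dd x/\sqrt\alpha$, with $\partial=\partial_y$, write
\[
M=\partial^2+2\omega\partial,\qquad\A=aM+b\partial+\varepsilon Y,\qquad a=\frac{\sigma_1^2}{2\alpha}>0 .
\]
Put $\psi_0=\exp\int\omega$ and $\psi=\psi_0\varphi$. Conjugation by $\psi_0$ turns $M$ and $\A$ into
\[
H=\partial^2+J,\qquad L=aH+b\partial+w,\qquad\text{where }J=-\frac{\psi_0''}{\psi_0},\quad w=\varepsilon Y-b\omega .
\]
From $H\psi=\lambda\psi$ and $L\psi=\dot\psi$ we get $[H,L]\psi=\dot\lambda\psi$. So $[H,[H,L]]\psi=0$ for all $\tau$, and therefore $[H,[H,L]]=0$.

For functions $P$ and $S$,
\begin{equation}
[H,P\partial+S]=2P'H+(P''+2S')\partial+S''-2P'J-PJ'.\label{Comm}
\end{equation}
Thus
\[
[H,L]=(2a'\partial+a''+2b')H+(b''+2w')\partial+w''-2b'J-bJ'.
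\]
Apply \eqref{Comm} once more. The coefficients of $H^2$ and $\partial H$ give $a''=b''=0$. Those of $H$, $\partial$ and $1$ then give, for a constant $K$,
\begin{equation}
2w''=a'J',\qquad2w''-2b'J-bJ'=K,\qquad w''''+4w''J+2w'J'=0.\label{Sys}
\end{equation}
The identity $[H,L]\psi=\dot\lambda\psi$ becomes
\begin{equation}
2(a'\lambda+w')\psi'=(\dot\lambda-2b'\lambda-K+w'')\psi.\label{Rel}
\end{equation}

\textbf{Step 2: the scale is global.} Suppose $I$ has an endpoint inside $D$. There $\alpha\to0$, so $a\to\infty$. As $a$ is affine in $y$, this forces $|y|\to\infty$, and $\int\dd y/\sqrt a$ diverges. But $\dd y/\sqrt a=\sqrt2\,\dd x/\sigma_1$ is locally integrable on $D$. Hence $I=D$. From now on, $D$ denotes the state space in the scale $y$.

\textbf{Step 3: the other regimes.} The operator $[M,M_i]$ annihilates $\varphi$, so it is zero. Write $M_i=\alpha_iM+\zeta_i\partial$. The terms of order three, two and one in the commutator show in turn that $\alpha_i$ is constant, that $\zeta_i$ is constant, and that $\zeta_i\omega'=0$. Thus
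\begin{equation}
\tilde L_i=(a+\alpha_i)(\partial^2+2\omega\partial)+(b+\zeta_i)\partial.\label{Li}
\end{equation}
The $\alpha_i$ are not all equal, and $a+\alpha_i>0$ on $D$. So at each finite endpoint $e$ of $D$ there is a regime $j$ with $a(e)+\alpha_j>0$.

\textbf{Step 4: regular endpoints.} Let $e$ be a finite endpoint to which $J$ and $w$ extend smoothly. We claim that
\begin{equation}
\psi(\tau,e)=0\quad\text{and}\quad\psi'(\tau,e)\ne0\qquad\text{for all }\tau\in[0,T].\label{Bdry}
\end{equation}
The equation $H\psi=\lambda\psi$ shows that $\psi$ extends smoothly to $e$, jointly in $(\tau,y)$. Take $j$ as in Step 3. Since $\zeta_j\omega$ is constant, the operator $\psi_0\A_j\psi_0^{-1}$ has smooth coefficients and is uniformly elliptic between $e$ and an interior point $y_1$.

By Appendix~\ref{AppA}, $h_j$ is the increasing limit of solutions $h_{j,n}$ with zero lateral data on compact subintervals. By (d), $\psi_0h_j$ is a time-dependent multiple of $\psi$, so it is bounded by some $C$ between $e$ and $y_1$. Consider the bounded solution of the conjugated parabolic equation with value $0$ at $e$, and value $C$ at $y_1$ and at $\tau=0$. By the maximum principle it dominates every $\psi_0h_{j,n}$. Hence $\psi(\tau,e)=0$ for $\tau>0$, and by continuity for $\tau=0$. Finally, $\psi(\tau,\cdot)$ is a non-zero solution of a regular second-order ODE, so $\psi'(\tau,e)\ne0$.

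\textbf{Step 5: $a$ is constant.} Suppose $a'\ne0$. Then $D$ has a finite endpoint $e$. Put $P=w'$. By \eqref{Sys}, $J=2P/a'+J_0$ for a constant $J_0$, and
\[
P'''+\frac{12}{a'}PP'+4J_0P'=0 .
\]
This is the stationary Korteweg--de Vries equation. Integrating, $P''$ is a quadratic polynomial in $P$, and $(P')^2$ is a cubic polynomial in $P$.

If $P$ is bounded near $e$, then so is $P'$, and $P$, $J$ and $w$ extend smoothly to $e$. Evaluating \eqref{Rel} at $e$ and using \eqref{Bdry} gives $a'\lambda(\tau)+P(e)=0$ for all $\tau$. This is impossible, since $\lambda$ is not constant.

If $P$ is unbounded near $e$, then $|P|$ increases monotonically to infinity there, because $P'$ has no zero where $|P|$ is large. At $\tau=0$, Equation \eqref{Rel} reads $2\omega=(P'+\dot\lambda(0)-K)/P$. Take $j$ as in Step 3. By \eqref{Li}, the scale density of $\tilde L_j$ near $e$ is comparable to $1/|P|$, and its speed density is comparable to $|P|$. The integral in Feller's test is therefore comparable to
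\[
\Big|\int_e^{y_1}\int_y^{y_1}\frac{|P(z)|}{|P(y)|}\,\dd z\,\dd y\Big|,
\]
which is finite by monotonicity. So $e$ is reached in finite time with positive probability, contrary to (A2).

\textbf{Step 6: $w$ is constant.} Now \eqref{Sys} gives $w''=0$ and $w'J'=0$. Suppose $w'\ne0$. Then $J$ is constant, and \eqref{Rel} at $\tau=0$ shows that $\omega$ is constant. So $\psi_0$ is an exponential, and \eqref{Bdry} excludes finite endpoints. But then $\varepsilon Y=w+b\omega$ is affine on $D=\IR$. This is impossible for a non-constant $Y\ge0$.

\textbf{Step 7: the potential.} We are left with
\[
\dot\lambda=2b'\lambda+K,\qquad bJ'+2b'J=-K,\qquad\dot\psi=(a\lambda+w)\psi+b\psi' .
\]
Since $\lambda(0)=0$ and $\lambda\not\equiv0$, we have $K\ne0$. If $e$ is a finite endpoint with $b(e)\ne0$, the second equation extends $J$ smoothly to $e$, and the third contradicts \eqref{Bdry}. So every finite endpoint is a zero of $b$.

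If $b'=0$, then $b\ne0$, so $D=\IR$ and $J$ is affine and not constant. Then $\psi_0$ solves an Airy equation on $\IR$ and has zeros, a contradiction. Hence $b'\neq0$. After a translation and possibly a reflection, $b=b'y$ and $D$ is $\IR$ or $(0,\infty)$. Solving for $J$ gives
\[
J=-\frac{K}{2b'}-\frac{C}{y^2},\qquad\text{with }C=0\text{ if }D=\IR .
\]
As $\psi_0>0$ does not oscillate at infinity, $K/(2b')>0$. After multiplying $y$ and $M$ by positive constants, we have $\psi_0''=(1+C/y^2)\psi_0$.

\textbf{Step 8: the function $\psi_0$.} If $D=\IR$, then $\psi_0=C_1e^y+C_2e^{-y}$ with $C_1,C_2\ge0$. If one of these constants were zero, $\varepsilon Y=w+b'y\omega$ would be affine, which we have excluded. So $\psi_0$ is a multiple of $\cosh(y+y_0)$.

If $D=(0,\infty)$, positivity near $0$ gives $C=n^2-\frac14$ with $n\ge0$. So $\psi_0=\sqrt y\,(C_1I_n+C_2K_n)$, where $K_n$ is the modified Bessel function of the second kind. Near $0$, the scale and speed densities of $\tilde L_1$ are comparable to $\psi_0^{-2}$ and $\psi_0^2$. If $C_2\ne0$, then $\psi_0^2$ is comparable to $y^{1-2n}$ for $n>0$, and to $y\log^2y$ for $n=0$. In both cases $0$ is accessible by Feller's test. So $C_2=0$.

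In either case $\omega$ is not constant, so all $\zeta_i$ vanish. Put $\Gamma=b'/\varepsilon$. Then \eqref{Li} and $\varepsilon Y=w+b'y\omega$ give the formulas in (B). Finally, $y\omega(y)\to\infty$ and $Y\ge0$ give $\Gamma>0$.\qed

\end{document}
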